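# Covering as Inference: The Rate of Linear-Time Covering by Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a factor of 1.22, the worst-case exponential rate for a random walk to cover an $n$-vertex graph in $Cn$ steps when $C$ is large. Benjamini conjectured that this rate is positive, and Dubroff and Kahn proved it. We show that it is at least $(\sqrt e/2)e^{-C}$, while the complete graph gives $(1+o(1))e^{-C}$. The proof compares the risk-sensitive Bellman equation for covering with the posterior mode of a Gaussian inference problem. Moreover, by integrating over one collective variable, we prove that every stationary reversible chain on $n$ states has expected cover time at least $n\log n+(0.384-o(1))n$. This establishes the conjectured optimality of the complete graph up to $0.2n$ steps. Finally, we extend the lower bounds to controlled walks with a Rényi divergence budget.

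## 1 Introduction

The cover time $\tau$ of a Markov chain is the first time at which all $n$ states have been visited. Aldous [1] proved that $\mathbb E\tau\ge c_0 n\log n$ for every stationary reversible chain, with an absolute constant $c_0>0$. Feige [2] obtained the sharp leading constant $1$ for simple random walks on unweighted graphs. An open problem of Aldous and Fill [3, Chapter 6] asks whether the walk on the complete graph minimizes $\mathbb E\tau$ among all stationary reversible chains.

These results leave open how unlikely a much faster covering is. Benjamini conjectured that for every $C$ there is $I(C)>0$ such that $\mathbb P(\tau\le Cn)\le e^{-I(C)n}$ on every large simple graph. This was proved for bounded degrees [4], for trees [5], and finally in general by Dubroff and Kahn [6]. The complete graph shows that $I(C)$ cannot be much larger than $e^{-C}$. To our knowledge, the true order of $I(C)$ has remained unknown.

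Control as inference [7] describes a sequential task by conditioning on optimality variables. Ito and Kashima [8] connected its Rényi version to exponential utility. They also showed that changing the order of the exponential integral in the soft Bellman equation preserves the Gibbs form of the solution. Covering probabilities are also governed by an exponential utility, $\mathbb E[z^\tau]$, and we ask: can an inference problem bound this utility sharply?

**Contributions.** Throughout, $c:=\sqrt e/2=0.824\ldots$.

1. We prove that, up to an explicit prefactor, $\mathbb P(\tau\le Cn)\le(1-ce^{-C})^n$ for every reversible chain (Theorem 4). Hence the optimal rate in Benjamini's conjecture lies between $ce^{-C}$ and $(1+o(1))e^{-C}$. The same bound sharpens Feige's theorem to $\tau>n(\log n-\log\log n-1)$ with high probability (Corollary 5).
2. We show that every stationary reversible chain satisfies $\mathbb E\tau\ge n(\log n+\gamma+\log c-o(1))$, where $\gamma$ is Euler's constant (Theorem 7). The complete graph has $\mathbb E\tau=n(\log n+\gamma-o(1))$. Thus the Aldous–Fill inequality holds up to $(0.194+o(1))n$. We do not prove the exact inequality.
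3. We transfer the bound to controlled walks (Proposition 8). A walk steered with probability $\varepsilon$ per step needs superlinear time whenever $\varepsilon\log d\to0$, where $d$ is the maximum degree, and we give an explicit bound (Corollary 9). The earlier result [9, Theorem 1.6] requires a regular graph and $\varepsilon\log^2d\to0$.

**Related work.** Martingales were used for Benjamini's conjecture in [4]. The link between cover times and the Gaussian free field is due to Ding, Lee, and Peres [10]. The relation between covering and positivity of the field comes from Lupu [11] and Zhai [12], and it motivates Section 2, although we use no isomorphism theorem. Our objective, a Dirichlet energy plus a Gaussian-shaped penalty, resembles the variational problem for the Wiener sausage in [13]. The change of measure in Section 4 is a standard Rényi bound [14], and a power-mean version appears in [9]. The new ingredient is the likelihood of Subsection 3.1, which makes the posterior mode a supersolution of the Bellman equation on every graph.

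**Notation.** Let $(X_t)_{t\ge0}$ be an irreducible discrete-time chain on a set $V$ of size $n\ge2$. Its transition matrix $P$ is reversible with respect to the distribution $\pi$, and
$$\tau:=\min\{t:\{X_0,\dots,X_t\}=V\}.$$
Subscripts on $\mathbb P$ and $\mathbb E$ give the initial state or law. The extreme values of $\pi$ are $\pi_{\min}$ and $\pi_{\max}$. Inequalities between vectors are entrywise, $\mathbf 1$ is the all-ones vector, and $e_x$ is a coordinate vector. Logarithms are natural.

## 2 Brief introduction to covering as inference

Fix $\theta\in(0,1)$ and define
$$z:=1-\theta,\qquad A(x,y):=\sqrt{\pi(x)/\pi(y)}\,P(x,y),\qquad \Lambda:=I-zA .$$
The matrix $A$ is symmetric and entrywise nonnegative, with spectrum in $[-1,1]$. Therefore
$$h^\top\Lambda h\ge\theta\|h\|^2,\qquad \Lambda(x,x)\le1,\qquad \Lambda^{-1}=\sum_{k\ge0}z^kA^k\ \text{ is entrywise nonnegative}.\tag{1}$$

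The state of the covering problem is the current vertex $x$ together with the set $U$ still to be visited. If $x\in U$, then $x$ is deleted from $U$ at no cost. Otherwise, the walk takes a step and is discounted by $z$. Accordingly, we call a family of nonnegative vectors $(f_U)_{U\subseteq V}$ a *supersolution* if
$$(\Lambda f_U)(x)\ge0\quad(x\notin U),\qquad f_U(x)\ge f_{U\setminus\{x\}}(x)\quad(x\in U).\tag{2}$$

Given a supersolution, set $U_t:=V\setminus\{X_0,\dots,X_{t-1}\}$, with $U_0=V$, and
$$M_t:=z^tf_{U_t}(X_t)/\sqrt{\pi(X_t)}.$$
The set $U_{t+1}=U_t\setminus\{X_t\}$ is known at time $t$. Thus (2) gives
$$\mathbb E[M_{t+1}\mid X_0,\dots,X_t]=\frac{z^t(zAf_{U_{t+1}})(X_t)}{\sqrt{\pi(X_t)}}\le\frac{z^tf_{U_{t+1}}(X_t)}{\sqrt{\pi(X_t)}}\le M_t .$$
Since $U_\tau=\{X_\tau\}$, optional stopping for nonnegative supermartingales yields the following result.

**Proposition 1.** For every supersolution and every $x\in V$,
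$$\mathbb E_x\left[z^\tau\,\frac{f_{\{X_\tau\}}(X_\tau)}{\sqrt{\pi(X_\tau)}}\right]\le\frac{f_V(x)}{\sqrt{\pi(x)}}.\tag{3}$$
◇

To construct supersolutions, give a field $h\in\mathbb R^V$ the centered Gaussian prior with precision $\Lambda$. Attach to each $v\in U$ an optimality variable with likelihood $e^{-\psi(h_v)}$. The posterior then has energy
$$J_U(h)=\tfrac12h^\top\Lambda h+\sum_{v\in U}\psi(h_v).$$
For an order $\beta>0$, an exponential integral resembling those in [8, Lemma 5 and Theorem 6] defines the family
$$f_U=\left(\int e^{-\beta J_U(h)}\,\mathrm dh\right)^{1/\beta}\frac{\int h\,e^{-\beta J_U(h)}\,\mathrm dh}{\int e^{-\beta J_U(h)}\,\mathrm dh}.\tag{4}$$
At every order, integration by parts in $h_x$ gives $(\Lambda f_U)(x)=0$ for $x\notin U$. For $\beta=1$, the likelihood $1_{\{h_v>0\}}$ also gives the second condition in (2), because $u1_{\{u>0\}}\ge u$.

Our bounds correspond to the limit $\beta\to\infty$, in which the posterior mean becomes the posterior mode. Formula (4) serves only as an interpretation, and we verify the limiting family directly.

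## 3 Covering as inference of infinite order

In this section, we choose the likelihood and derive the two main results.

### 3.1 A likelihood whose posterior mode gives a supersolution

For $r\ge1$, define
$$q(r):=ce^{-r^2/2},\qquad B(r):=\frac r{1-q(r)},\qquad p(r):=B(r)-r=q(r)B(r).$$
Note that $q(1)=1/2$. The map $B$ is an increasing bijection from $[1,\infty)$ onto $[2,\infty)$, so we may set
$$\psi(B(r)):=-\log(1-q(r))-\tfrac12p(r)^2,\qquad \psi(u):=+\infty\quad(u<2).\tag{5}$$
In particular, $\psi(2)=\log2-\frac12$. The claim about $B$ and the next lemma are proved in Appendix A.

**Lemma 2.** The function $\psi$ is convex and lower semicontinuous, and all its subgradients are negative. Moreover:

(i) $\psi(u)\ge ce^{-u^2/2}$ for all $u$.

(ii) If $-\sigma\in\partial\psi(b)$ and $0<a\le b-\sigma$, then
$$\sigma(b-a)-\tfrac12\sigma^2+\psi(b)\le\log(b/a).$$

(iii) If $\theta=q(r)$ with $r\ge1$, then for all $u$,
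$$\tfrac12\theta u^2+\psi(u)\ge w+\tfrac12\theta(u-B(r))^2,\qquad w:=\frac{\theta r^2}{2(1-\theta)}-\log(1-\theta).$$
◇

Let $F$ be a quadratic polynomial on $\mathbb R^V$ whose Hessian is positive definite and has diagonal entries at most $1$. Let $h^U$ and $j_U$ be the unique minimizer and the minimum of
$$J_U(h):=F(h)+\sum_{v\in U}\psi(h_v).$$
Optimality in each coordinate gives
$$\partial_vF(h^U)=0\quad(v\notin U),\qquad -\partial_vF(h^U)\in\partial\psi(h^U_v)\quad(v\in U).\tag{6}$$
In particular, $\nabla F(h^U)\ge0$.

Now fix $x\in U$ and write
$$J:=J_{U\setminus\{x\}},\quad h:=h^U,\quad g:=h^{U\setminus\{x\}},\quad b:=h_x,\quad a:=g_x,\quad \sigma:=\partial_xF(h)>0 .$$
By (6), $\sigma e_x$ is a subgradient of $J$ at $h$, and $\partial_xF(g)=0$. Along the direction $e_x$, the function $J$ is quadratic with second derivative at most $1$. Hence
$$J(h)+\sigma(a+\sigma-b)\le J(g+\sigma e_x)\le J(g)+\tfrac12\sigma^2,$$
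$$J(g)\le J(h-\sigma e_x)\le J(h)-\tfrac12\sigma^2 .$$
Together these give
$$\tfrac12\sigma^2\le J(h)-J(g)\le\sigma(b-a)-\tfrac12\sigma^2,$$
so $a\le b-\sigma$. If $a>0$, Lemma 2(ii) implies
$$j_U-j_{U\setminus\{x\}}=J(h)-J(g)+\psi(b)\le\log(b/a).$$
This proves (7) below when $a>0$. When $a\le0$, it is immediate from $b\ge2$.

**Lemma 3.** For $F$ as above, $\nabla F(h^U)\ge0$ for every $U$, and
$$e^{-j_U}h^U_x\ge e^{-j_{U\setminus\{x\}}}h^{U\setminus\{x\}}_x\qquad(x\in U).\tag{7}$$
◇

### 3.2 Derivation of the covering bound and its consequences

Let $C\ge1/2$, $r:=\sqrt{2C}$, and $\theta:=q(r)=ce^{-C}$. Take
$$F(h)=\tfrac12h^\top\Lambda h,\qquad f_U:=e^{-j_U}h^U.$$
Lemma 3 gives $\Lambda f_U\ge0$, so $f_U\ge0$ by (1). Together with (7), this shows that $(f_U)$ is a supersolution.

We estimate both sides of (3). Testing $J_{\{y\}}$ at $2e_y$ and using $h^{\{y\}}_y\ge2$ gives
$$f_{\{y\}}(y)\ge2e^{-2-\psi(2)}=e^{-3/2}.$$
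By (1) and Lemma 2(iii),
$$j_V\ge nw+\tfrac12\theta\,(h_x^V-B(r))^2.$$
Since $\sup_u ue^{-\theta u^2/2}=(e\theta)^{-1/2}$, it follows that
$$f_V(x)\le\big(B(r)+(e\theta)^{-1/2}\big)e^{-nw}\le2.4\,e^{C/2}e^{-nw}.$$
Here we used $B(r)\le2\sqrt{2C}$ and $C\le e^{C-1}$. As $2.4\,e^{3/2}<11$, Proposition 1 yields
$$\mathbb E_x[z^\tau]\le11\,e^{C/2}\sqrt{\pi_{\max}/\pi(x)}\;e^{-nw}.$$
Finally, Markov's inequality gives $\mathbb P_x(\tau\le Cn)\le z^{-Cn}\mathbb E_x[z^\tau]$, and
$$z^{-Cn}e^{-nw}\le\exp\left(\frac{Cn\theta}{1-\theta}-nw\right)=(1-\theta)^n.$$
We have proved the first main result.

**Theorem 4.** For every irreducible reversible chain on $n$ states, every state $x$, and every $C\ge1/2$,
$$\mathbb P_x(\tau\le Cn)\le11\,e^{C/2}\sqrt{\frac{\pi_{\max}}{\pi(x)}}\left(1-\frac{\sqrt e}2\,e^{-C}\right)^n.\tag{8}$$
◇

Some dependence on $\pi$ is necessary, because a walk with constant drift along a path is reversible and covers the path in linear time. For a simple graph, however, $\pi_{\max}/\pi(x)\le n$. Comparing with the complete graph in Appendix B gives the order of the rate in Benjamini's conjecture.

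**Corollary 5.** Let $S_n(C)$ be the maximum of $\mathbb P_x(\tau\le Cn)$ over simple random walks on connected $n$-vertex simple graphs and over starting vertices. For $C\ge1$,
$$\frac{\sqrt e}2e^{-C}\le\liminf_{n\to\infty}\frac{-\log S_n(C)}n\le\limsup_{n\to\infty}\frac{-\log S_n(C)}n\le(1+o(1))e^{-C},$$
where $o(1)$ refers to $C\to\infty$. Moreover, every such walk satisfies
$$\mathbb P_x\big(\tau\le n(\log n-\log\log n-1)\big)\le11/n .$$
◇

### 3.3 Another supersolution via mixed orders

The term $n\log\log n$ in Corollary 5 comes from the prefactor in (8). To remove it, we treat one collective variable at order one and keep the field itself at order infinity.

Let $n\ge5$ and $\delta:=2/\sqrt n$. For $s\in\mathbb R$, define
$$F_s(h):=\tfrac12(1-\delta)\,h^\top\Lambda h+\tfrac12\big(\sqrt\delta\,\mathbf 1^\top h-s\big)^2 .$$
The Hessian is positive definite with diagonal entries at most $1$, so Lemma 3 applies for each $s$. Write $h^U(s)$ and $j_U(s)$ for the corresponding minimizer and minimum, and put
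$$f_U:=\int_0^\infty e^{-j_U(s)}h^U(s)\,\mathrm ds.\tag{9}$$
Appendix C shows that (9) is a supersolution and derives the following estimate.

**Proposition 6.** Let $n\ge5$ and $0<\lambda<n$. Set $\lambda':=\lambda(1-\delta)^2/(1+\delta)$ and $\omega(x):=(n\pi(x))^{-1/2}$. Then
$$\sum_{t\ge0}\Big(1-\frac\lambda n\Big)^t\,\mathbb E_\pi\big[\omega(X_0)\omega(X_t)1_{\{\tau\le t\}}\big]\le n\,\Gamma(\lambda')\,(cn)^{-\lambda'}.\tag{10}$$
◇

For uniform $\pi$, the weights $\omega$ equal $1$. Then (10) asymptotically bounds the Laplace transform of $\tau/n-\log(cn)$ by $\Gamma(1+\lambda)$, which is that of the Gumbel distribution. Appendix D shows that any chain with a nearly minimal cover time has nearly uniform $\pi$, and deduces the second main result.

**Theorem 7.** Uniformly over irreducible reversible chains on $n$ states,
$$\mathbb E_\pi\tau\ge n\log n+\left(\gamma+\tfrac12-\log2-o(1)\right)n\qquad(n\to\infty).$$
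In particular, $\mathbb E_\pi\tau\ge n\log n$ for all sufficiently large $n$. ◇

Here $\gamma+\frac12-\log2=0.384\ldots$. The complete graph has $\mathbb E_\pi\tau=(n-1)\sum_{k=1}^{n-1}1/k$, whose linear coefficient is $\gamma=0.577\ldots$.

## 4 Controlled walks via Rényi divergence

Suppose that a controller chooses the conditional law $Q_t$ of $X_{t+1}$ given $X_0,\dots,X_t$. For some $\eta>0$ and $\kappa\ge0$, assume that, for every history, $Q_t\ll P(X_t,\cdot)$ and
$$D_{1+\eta}\big(Q_t\,\|\,P(X_t,\cdot)\big):=\frac1\eta\log\sum_yQ_t(y)^{1+\eta}P(X_t,y)^{-\eta}\le\kappa .\tag{11}$$
Let $\mathbb Q_x$ be the law of the controlled walk, and let $R$ be its likelihood ratio with respect to $\mathbb P_x$ over $T=\lfloor Cn\rfloor$ steps. Conditioning backward in time gives $\mathbb E_x[R^{1+\eta}]\le e^{\eta\kappa T}$. By Hölder's inequality,
$$\mathbb Q_x(\tau\le T)\le\big(e^{\kappa T}\,\mathbb P_x(\tau\le T)\big)^{\eta/(1+\eta)}.$$
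Theorem 4 now gives the following.

**Proposition 8.** Under (11), for every $C\ge1/2$,
$$\mathbb Q_x(\tau\le Cn)\le\left[11\,e^{C/2}\sqrt{\pi_{\max}/\pi(x)}\;e^{-n(ce^{-C}-C\kappa)}\right]^{\eta/(1+\eta)}.\tag{12}$$
◇

In the $\varepsilon$-time-biased walk [15, 16], the controller chooses the next neighbor with probability $\varepsilon$, and otherwise the neighbor is uniform. Appendix E applies (12) with $\eta=1/\log d$.

**Corollary 9.** Consider $\varepsilon$-time-biased walks on connected $n$-vertex simple graphs of maximum degree $d\ge2$. Let
$$L:=-\log\max\{\varepsilon\log d,\ 1/n\}.$$
As $L\to\infty$, uniformly over graphs, strategies, and starting vertices, $\tau>n(L-2\log L)$ with probability tending to one. ◇

The leading constant cannot be increased. On the complete graph, steering to unvisited vertices gives
$$\mathbb E\tau=\sum_{k=1}^{n-1}\frac1{\varepsilon+(1-\varepsilon)k/(n-1)}\le\frac{n\log(1/\varepsilon)}{1-\varepsilon}.$$
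This is $(1+o(1))nL$ when, for example, $\varepsilon=n^{-1/2}$.

## 5 Conclusions

We bounded the exponential utility of the cover time by a Gaussian inference problem with one optimality variable for each unvisited vertex. At infinite order, this shows that the optimal rate in Benjamini's conjecture is $\Theta(e^{-C})$. With mixed orders, it shows that the minimum expected cover time of a stationary reversible chain is $n\log n+\Theta(n)$.

The remaining loss in both results is the constant $\sqrt e/2$ in place of $1$. Whether the complete graph has exactly the optimal rate for large $C$ is left open, as is the exact Aldous–Fill inequality. The restriction to large $C$ is necessary: at $C=1$, the cycle is covered with probability at least $2^{-n}$, against $e^{-n+o(n)}$ for the complete graph.

## A Proof of Lemma 2

Since $(1+r^2)/2\le e^{(r^2-1)/2}=1/(2q)$, we have
$$(1+r^2)\,q(r)\le1,\tag{13}$$
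with equality only at $r=1$. Hence
$$B'(r)=\frac{1-(1+r^2)q}{(1-q)^2}>0\qquad(r>1).$$
Together with $B(1)=2$ and $B(r)\ge r$, this proves the claim about $B$.

Both $rq$ and $q$ decrease on $[1,\infty)$, so $p=rq/(1-q)$ decreases from $1$ to $0$. Differentiating (5) gives
$$\frac{\mathrm d}{\mathrm dr}\psi(B(r))=-p-pp'=-pB'.$$
Thus $\psi'(B(r))=-p(r)$ for $r>1$. It follows that $\psi$ is convex and lower semicontinuous, with negative subgradients, and that $\partial\psi(2)=(-\infty,-1]$.

**(i)** For $u=B(r)>2$, we have $-\psi'(u)=uq(r)\ge cue^{-u^2/2}$, because $r\le u$. Integrate from $u$ to $\infty$ and use $\psi(\infty)=0$. The case $u=2$ follows by continuity, and $u<2$ is trivial.

**(ii)** Put $\rho:=b-\sigma>0$. We claim that
$$\sigma\rho\le1,\qquad\tfrac12\sigma^2+\psi(b)\le\log(b/\rho).\tag{14}$$

If $b=B(r)>2$, then $\sigma=p(r)$ and $\rho=r$. The first inequality is (13), and the second holds with equality by (5).

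If $b=2$, then $1\le\sigma<2$ and $\sigma\rho=\sigma(2-\sigma)\le1$. The function $\log(2/(2-\sigma))-\sigma^2/2$ equals $\psi(2)$ at $\sigma=1$ and has derivative $1/(2-\sigma)-\sigma\ge0$. This proves (14).

For $0<a\le\rho$, the first inequality in (14) gives
$$\sigma(\rho-a)\le1-a/\rho\le\log(\rho/a).$$
Adding the second inequality in (14) proves (ii).

**(iii)** The function $\theta u^2/2+\psi(u)$ is $\theta$-strongly convex. It is minimized at $B(r)$, since $\theta B(r)=p(r)$. Its minimum is
$$\tfrac12\theta(1-\theta)B(r)^2-\log(1-\theta)=w.\qquad\square$$

## B Proof of Corollary 5

The lower bound on the rate follows from (8) and $\pi_{\max}/\pi(x)\le n$.

For the upper bound, generate the walk on the complete graph from independent uniform samples by deleting consecutive repetitions. Choose $\mu>0$ with $\mu/(1-e^{-\mu})<C$, and take a Poisson number of samples with mean $\mu n$. All vertices appear with probability $(1-e^{-\mu})^n$. Conditionally on this event, the number of samples is a sum of $n$ independent zero-truncated Poisson variables with mean $\mu/(1-e^{-\mu})$. The law of large numbers gives
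$$S_n(C)\ge(1-o(1))(1-e^{-\mu})^n\qquad(n\to\infty).$$
For each fixed $\xi>0$, the choice $\mu=C-\xi$ is admissible for all large $C$. This proves the upper bound.

The last assertion is trivial for $n\le11$. Otherwise, $C:=\log n-\log\log n-1\ge1/2$, and (8) is at most $11n^{1-ce}\le11/n$. $\square$

## C Proof of Proposition 6

Take $\theta=\lambda/n$.

**The family (9) is a supersolution.** The function $F_s(h)$ is a positive definite quadratic form in $(h,s)$, and $\psi\ge0$. Hence $j_U(s)\ge k(s^2+\|h^U(s)\|^2)$ for some $k>0$, so all integrals below converge. By strong convexity, $h^U(s)$ is continuous in $s$. The envelope theorem gives
$$j_U'(s)=s-\sqrt\delta\,\mathbf 1^\top h^U(s).\tag{15}$$
The inequality $\nabla F_s(h^U(s))\ge0$ of Lemma 3 therefore reads
$$(1-\delta)\Lambda h^U(s)\ge\sqrt\delta\,j_U'(s)\mathbf 1 .$$
Multiplying by $e^{-j_U(s)}$ and integrating gives
$$(1-\delta)\Lambda f_U\ge\sqrt\delta\,e^{-j_U(0)}\mathbf 1\ge0.\tag{16}$$
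Thus $f_U\ge0$ by (1), and the first condition in (2) holds. The second follows by integrating (7).

**The terminal value.** Since $j_\emptyset(0)=0$, (16) yields $f_\emptyset\ge\sqrt\delta\,\Lambda^{-1}\mathbf 1$. Consequently,
$$\frac{f_{\{y\}}(y)}{\sqrt{\pi(y)}}\ge\frac{f_\emptyset(y)}{\sqrt{\pi(y)}}\ge\sqrt\delta\sum_{t\ge0}z^t\,\mathbb E_y\big[\pi(X_t)^{-1/2}\big].$$
Insert this into (3), multiply by $\sqrt{\delta\pi(x)}$, and sum over $x$. Let $\Sigma$ denote the left-hand side of (10). The strong Markov property and (15) give
$$\delta n\,\Sigma\le\sqrt\delta\,\mathbf 1^\top f_V=\int_0^\infty\big(s-j_V'(s)\big)e^{-j_V(s)}\,\mathrm ds\le\int_0^\infty se^{-j_V(s)}\,\mathrm ds .\tag{17}$$

**The initial value.** Write $s=\sqrt\delta\,nu$. Let $m$ be the average entry of $h^V(s)$, and set $\xi:=m-u$. By (1), Jensen's inequality, Lemma 2(i), and $\delta^2=4/n$,
$$j_V(s)\ge\tfrac12(1-\delta)\lambda m^2+cne^{-m^2/2}+2n\xi^2/\delta .$$
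We have
$$(1-\delta)u^2-\xi^2/\delta\le m^2\le(1+\delta)u^2+2\xi^2/\delta .$$
The upper bound on $m^2$ and $e^{-\xi^2/\delta}\ge1-\xi^2/\delta$ imply
$$cne^{-m^2/2}\ge cne^{-(1+\delta)u^2/2}-n\xi^2/\delta .$$
Since $\lambda<n$, the terms containing $\xi^2$ have a nonnegative sum. Therefore
$$j_V(s)\ge\tfrac12(1-\delta)^2\lambda u^2+cne^{-(1+\delta)u^2/2}.$$
Substituting $y=cne^{-(1+\delta)u^2/2}$ gives
$$\int_0^\infty se^{-j_V(s)}\,\mathrm ds\le\frac{\delta n^2}{1+\delta}(cn)^{-\lambda'}\int_0^{cn}y^{\lambda'-1}e^{-y}\,\mathrm dy\le\delta n^2\,\Gamma(\lambda')(cn)^{-\lambda'}.$$
Combining this with (17) proves (10). $\square$

## D Proof of Theorem 7

It suffices to consider a sequence of chains with $n\to\infty$ and $\mathbb E_\pi\tau\le n\log n+n$. All statements below are for large $n$. Put
$$\ell:=\log\log n,\qquad N:=n(\log n-3\ell).$$

**Step 1: a preliminary tail bound.** Stationarity gives $\mathbb P_\pi(\tau\le t)\le(t+1)\pi_{\min}$. Taking $t=2\mathbb E_\pi\tau$ and using Markov's inequality shows that $\pi_{\min}\ge n^{-2}$.

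Let $W\subseteq V$ with $|W|\ge n/\log n$. The chain observed only at its visits to $W$ is irreducible and reversible with respect to $\pi(\cdot\mid W)$. Apply Theorem 4 to it with $C=N/n$. For any starting state, the bound (8) is at most $11n^{3/2}e^{-c\log^2n}\le n^{-2}$. Hence
$$\mathbb P_\pi\big(\#\{t\le\tau:X_t\in W\}\le|W|N/n\big)\le n^{-2},\qquad\mathbb P_\pi(\tau\le N)\le n^{-2},\tag{18}$$
where the second bound is the application with $W=V$.

**Step 2: $\pi$ is nearly uniform.** Let $W:=\{v:\pi(v)<1/n\}$. The total variation distance from $\pi$ to the uniform law is $\Delta:=|W|/n-\pi(W)$.

Suppose that $\Delta\ge1/\log n$. Then $|W|\ge n/\log n$ and $\pi(W)\le(1-\Delta)|W|/n$. Apply (18) and Markov's inequality to the number of visits to $W$. For $0\le t\le(1+\Delta/2)N$, this gives
$$\mathbb P_\pi(\tau\le t)\le n^{-2}+(1-\Delta)\frac{t+1}N\le1-\frac\Delta4 .$$
Integrating $\mathbb P_\pi(\tau>t)$ yields
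$$\mathbb E_\pi\tau\ge N\big(1-n^{-2}+\Delta^2/8\big).$$
The assumed upper bound on $\mathbb E_\pi\tau$ now forces
$$\Delta^2=O(\ell/\log n).\tag{19}$$
This estimate also holds when $\Delta<1/\log n$.

**Step 3: removing the weights in (10).** Let $H:=\{v:n\pi(v)>1+\sqrt\Delta\}$. From $\pi(H)-|H|/n\le\Delta$ we obtain $\pi(H)\le2\sqrt\Delta$. With $\zeta:=4\sqrt\Delta$, stationarity gives
$$\mathbb E_\pi\big[\omega(X_0)\omega(X_t)1_{\{\tau\le t\}}\big]\ge\frac{(\mathbb P_\pi(\tau\le t)-\zeta)_+}{1+\sqrt\Delta}.$$
Let $\tau'$ be the integer-valued random variable with distribution function $(\mathbb P_\pi(\tau\le t)-\zeta)_+/(1-\zeta)$.

Fix $\lambda>0$ and let $z=1-\lambda/n$. We have $\sum_tz^t\,\mathbb P(\tau'\le t)=(n/\lambda)\mathbb E[z^{\tau'}]$ and $\lambda'=\lambda+O(n^{-1/2})$. Proposition 6 therefore implies
$$\mathbb E[z^{\tau'}]\le(1+o(1))\,\Gamma(1+\lambda)(cn)^{-\lambda}.$$
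By Jensen's inequality,
$$\mathbb E\tau'\ge n\big(\log(cn)-\lambda^{-1}\log\Gamma(1+\lambda)-o(1)\big).\tag{20}$$

The law of $\tau$ is $(1-\zeta)$ times the law of $\tau'$ plus a nonnegative measure of mass $\zeta$. By (18), that measure puts mass at most $n^{-2}$ on $[0,N]$. Thus
$$\mathbb E_\pi\tau\ge(1-\zeta)\,\mathbb E\tau'+(\zeta-n^{-2})N .$$
By (19), $\zeta\ell\to0$. Inserting (20), we obtain
$$\liminf_{n\to\infty}\left(\frac{\mathbb E_\pi\tau}n-\log n\right)\ge\log c-\frac{\log\Gamma(1+\lambda)}\lambda .$$
As $\lambda\downarrow0$, the right-hand side tends to $\log c+\gamma=\gamma+\frac12-\log2$. $\square$
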